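# Coordinate-wise Stepsizes Can Make Distributed Adaptive Minimax Optimization Exponentially Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we show that giving each coordinate its own stepsize can turn a near-optimal adaptive minimax method into an exponentially slow one. We study the coordinate-wise forms of D-AdaST and TiAda on nonconvex-strongly-concave problems. For stepsize exponents $\alpha>1/2$ and $1/3<\beta<\alpha$, and on every network with at least two nodes, we determine the worst-case number of iterations needed to find an $\epsilon$-stationary point. It is $\Theta(\epsilon^{-2/(1-\alpha-\beta)})$ if $\alpha+\beta<1$, $\exp(\Theta(\epsilon^{-2}))$ if $\alpha+\beta=1$, and infinite if $\alpha+\beta>1$. The recommended exponents, including the default $(0.6,0.4)$, fall in the exponential case. The lower bounds use four variables and exact gradients, and on many networks they hold for an open set of initial points. An exponential lower bound also holds on a single node. Finally, we prove that capping the primal stepsizes restores the complexity $\mathcal O(\epsilon^{-(4+\delta)})$, with no extra communication and no knowledge of problem parameters.

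## 1 Introduction

Robust and adversarial training lead to problems of the form
$$\min_{x\in\mathbb R^p}\max_{y\in\mathcal Y}f(x,y),$$
often with the data spread over a network. When $f$ is nonconvex-strongly-concave (NC-SC), gradient descent ascent needs the primal variable $x$ to move more slowly than the dual variable $y$ (Lin et al., 2020; Yang et al., 2022a). TiAda (Li et al., 2023) obtains this separation without tuning, by raising AdaGrad accumulators to unequal powers $\alpha>\beta$. D-AdaST (Huang et al., 2024) carries the idea to networks by letting neighbors average their accumulators. With $\alpha=1/2+t$ and $\beta=1/2-t$ for small $t>0$, both have the near-optimal complexity $\tilde{\mathcal O}(\epsilon^{-(4+\delta)})$.

These guarantees concern one scalar stepsize per player. For neural networks, both papers use one stepsize per coordinate, with $(\alpha,\beta)=(0.6,0.4)$. Li et al. leave the analysis of that variant to future work. Huang et al. prove for it the scalar rate plus a steady-state error, which they attribute to the disagreement of stepsizes across coordinates. Such disagreement does not prevent AdaGrad from converging in minimization, so one might expect the extra term to be an artifact of the proof. This leads us to ask:

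*"Do the exponents that are near-optimal for scalar stepsizes remain good when every coordinate has its own stepsize?"*

**Contributions.** The answer is no, and we quantify it in three steps.

- We construct smooth problems on which the coordinate-wise method needs exponentially many iterations if $\alpha+\beta=1$, and stays away from stationarity forever if $\alpha+\beta>1$ (Theorem 1). The construction works on every network.
- For $\alpha>1/2$ and $\beta>1/3$, we prove an upper bound that matches the lower bound whenever there are at least two nodes (Theorem 2 and Corollary 1). In this range, the steady-state error is absent for all problems exactly when $\alpha+\beta\le1$.
- We change the primal stepsize rule in one place and recover the rate of scalar D-AdaST (Theorem 3). The proof needs neither Lipschitz Hessians nor interior dual maximizers.

### 1.1 Related Works

**Adaptive minimax methods.** NeAda (Yang et al., 2022a) separates the time scales through an inner loop. AdaGDA (Huang et al., 2023) allows adaptive matrices, but its stepsizes depend on problem constants. More recently, Zhai et al. (2026) obtain a parameter-free $\mathcal O(\epsilon^{-4})$ guarantee using orthogonalized momentum. Li and Huang (2026) obtain $\tilde{\mathcal O}(\epsilon^{-3})$ using variance reduction under mean-square smoothness. These two methods are centralized and keep one accumulator per player. To our knowledge, the only earlier guarantee for the coordinate-wise method studied here is Theorem 3 of Huang et al. (2024), whose bound does not tend to zero.

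**Non-convergence results.** Chen et al. (2023) and Huang et al. (2024) show that adaptive methods can fail when different nodes use different stepsizes. Yang et al. (2022a) show that they can fail when the two players adapt independently. Our examples survive the remedies for both failures. They use two known phenomena: cycling in nonconvex-nonconcave games (Hsieh et al., 2021), and trajectories that follow a repelling slow manifold (Benoît et al., 1981).

**Notations.** Powers and maxima of vectors are entrywise, and $\odot$ is the Hadamard product. We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_B^2=\sum_jB_jz_j^2$ for a positive vector $B$, and $\mathbf J=\mathbf 1\mathbf 1^T/n$. A bar denotes an average over nodes. We set
$$S_K(t):=\sum_{k=1}^Kk^{-t},\qquad S_K:=S_K(\alpha+\beta).$$

## 2 Coordinate-wise Adaptive Minimax Methods

A network of $n\ge1$ nodes with weight matrix $W$ solves
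$$\min_{x\in\mathbb R^p}\max_{y\in\mathcal Y}f(x,y)=\frac1n\sum_{i=1}^nf_i(x,y),\tag{1}$$
where $\mathcal Y\subset\mathbb R^d$ is compact and convex. Let $y^*(x)$ be the inner maximizer and $\Phi(x):=f(x,y^*(x))$.

All nodes start from a common point, with every accumulator entry equal to $c>0$. Fix $\gamma_x,\gamma_y>0$ and $0<\beta<\alpha<1$. At iteration $k$, node $i$ draws a stochastic gradient $g_{i,k}=(g^x_{i,k},g^y_{i,k})$ of $f_i$ at $(x_{i,k},y_{i,k})$ and performs
$$
\begin{aligned}
\hat m_{i,k}&=m_{i,k}+g_{i,k}\odot g_{i,k},& m_{i,k+1}&=\textstyle\sum_jW_{ij}\hat m_{j,k},\\
\eta_{i,k}&=\eta(\hat m_{i,k}),& x_{i,k+1}&=\textstyle\sum_jW_{ij}\big(x_{j,k}-\eta_{j,k}\odot g^x_{j,k}\big),\\
\nu_{i,k}&=\gamma_y(\hat m^y_{i,k})^{-\beta},& y_{i,k+1}&=\mathcal P_{i,k}\Big(\textstyle\sum_jW_{ij}\big(y_{j,k}+\nu_{j,k}\odot g^y_{j,k}\big)\Big).
\end{aligned}\tag{2}
$$
As in AdaGrad (Duchi et al., 2011), $\mathcal P_{i,k}$ projects onto $\mathcal Y$ in the norm weighted by $(\hat m^y_{i,k})^\beta$. When $\mathcal Y$ is a box, as in all our counterexamples, this is the Euclidean projection.

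The existing methods use the *ratio rule*
$$\eta(m)=\gamma_x\,\psi(m)\,(m^x)^{-\alpha},\qquad \psi(m)=\min\{1,|m^x|/|m^y|\}^{\theta},\tag{3}$$
where $|\cdot|$ is the $\ell_1$ or $\ell_2$ norm and $0<\theta\le2$. On a box, the $\ell_2$ norm with $\theta=2\alpha$ gives the pseudo-code of coordinate-wise D-AdaST (Huang et al., 2024, Algorithm 2). The $\ell_1$ norm with $\theta=\alpha$ and $n=1$ gives coordinate-wise TiAda (Li et al., 2023, Section 4.1).

### 2.1 Slow Convergence and Non-Convergence of the Ratio Rule

The factor $\psi$ compares two totals. One primal coordinate with large gradients therefore keeps $\psi=1$, while another may retain an almost constant stepsize. The next theorem shows what this can cost. It is proved in Appendix A.3, and the assumptions it refers to are in Section 3.1.

**Theorem 1.** *Fix any $0<\beta<\alpha<1$, any $\gamma_x,\gamma_y,c>0$, and any $W$ satisfying Assumption 4. Put $q=2$ if $n\ge2$, and $q=2-2\alpha$ if $n=1$. There exist $c_0>0$ and, for each small $\epsilon>0$, a problem with $p=3$ and $\mathcal Y=[-1,1]$ that has the following properties.*

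1. *Assumptions 1–3 hold and the Hessians of the $f_i$ are Lipschitz, with constants independent of $\epsilon$. If $n\ge2$, the gradients are exact.*
2. *For each $K\in\mathbb N\cup\{\infty\}$ with $S_K\le c_0\epsilon^{-q}$, there is an initial point from which (2)–(3) surely satisfies*
$$\|\nabla\Phi(\bar x_k)\|>\epsilon\quad\text{for all }k\le K.$$
3. *If $W+W^T$ has a negative eigenvalue, then every initial point in a fixed neighborhood of $((0,1,0),1)$ in $\mathbb R^3\times\mathcal Y$ has this property.*

**Remark 1.** Informally, we take a game $H(u,y)$ on which descent-ascent cycles, add a primal coordinate $w$, and subtract a multiple of $(w-y)^2$. The result is strongly concave in $y$. Yet the new term exerts no force while $w$ follows $y$, so the cycling continues. To follow $y$, the coordinate $w$ only needs gradients as large as the steps of $y$. We show that the squares of these steps sum to about $\epsilon^qS_K$. Until that quantity reaches a constant, the stepsize of $w$ barely decays.

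**Remark 2.** Part 3 covers, for example, every ring with $n\ge4$ nodes and weights $1/3$. When $W+W^T$ is positive semidefinite, we exhibit only particular initial points. The dual constraint is active in our examples. Huang et al. (2024) allow this, whereas the scalar analysis of Li et al. (2023) assumes interior maximizers.

### 2.2 The Proposed Capped Rule

To prevent this behavior, we compare each primal accumulator with the largest dual one:
$$\eta(m)=\gamma_x\max\{m^x,\ \|m^y\|_\infty\mathbf 1\}^{-\alpha}.\tag{4}$$
Every dual coordinate keeps its own stepsize, and so does every primal coordinate whose accumulator exceeds $\|m^y\|_\infty$. The nodes exchange the same variables as before.

## 3 Convergence Analysis

### 3.1 Assumptions

**Assumption 1** (Strong concavity and smoothness). Each $f_i$ is $\mu$-strongly concave in $y$, and $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^p\times\mathcal Y$.

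**Assumption 2** (Bounded primal function). $\sup\Phi-\inf\Phi\le D_\Phi<\infty$.

**Assumption 3** (Stochastic gradient). Given the past, $g_{i,k}$ has mean $\nabla f_i(x_{i,k},y_{i,k})$. All gradients and stochastic gradients have norm at most $C$.

**Assumption 4** (Graph connectivity). $W$ is nonnegative and doubly stochastic, and $\|W-\mathbf J\|_2\le\lambda$ for some $\lambda\in(0,1)$.

Huang et al. (2024) use these conditions as well, with Assumption 2 entering through their descent lemma. We do not need their second-order smoothness condition.

### 3.2 Main Results

Hidden constants depend only on $n,p,d,W$, the constants in Assumptions 1–4, and the parameters of the algorithm. The proofs are in Appendix A.4.

**Theorem 2.** *Suppose Assumptions 1–4 hold, $1/2<\alpha<1$ and $1/3<\beta<\alpha$. Under the ratio rule (3),*
$$\sum_{k=0}^\infty\frac{\mathbb E\|\nabla\Phi(\bar x_k)\|^2}{(k+1)^{\alpha+\beta}}=\mathcal O(1).$$
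*In particular, if $\alpha+\beta\le1$, then $\frac1K\sum_{k<K}\mathbb E\|\nabla\Phi(\bar x_k)\|^2\to0$.*

Fix the dimensions and the constants in Assumptions 1–3 so that the resulting class contains the problems of Theorem 1. Let $K(\epsilon)$ be the least $K$ such that $\min_{k<K}\mathbb E\|\nabla\Phi(\bar x_k)\|^2\le\epsilon^2$ for every problem in the class and every initial point.

**Corollary 1.** *For the exponents in Theorem 2, every network with $n\ge2$, and all small $\epsilon$, the ratio rule has*
$$
K(\epsilon)=\begin{cases}
\Theta\big(\epsilon^{-2/(1-\alpha-\beta)}\big),&\alpha+\beta<1,\\
\exp\big(\Theta(\epsilon^{-2})\big),&\alpha+\beta=1,\\
\infty,&\alpha+\beta>1.
\end{cases}
$$

**Remark 3** (The recommended exponents are critical). At $(\alpha,\beta)=(0.6,0.4)$, scalar D-AdaST is guaranteed $\tilde{\mathcal O}(\epsilon^{-5})$ iterations, while the coordinate-wise method needs $\exp(\Theta(\epsilon^{-2}))$. Other exponents that suit the scalar method do not close the gap. Its guarantee is better than $\epsilon^{-6}$ only if $\beta>1/3$. In that case $\alpha+\beta>2/3$, and Theorem 1 gives a lower bound worse than $\epsilon^{-6}$ for $n\ge2$.

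**Theorem 3.** *Suppose Assumptions 1–4 hold, $1/2<\alpha<1$ and $0<\beta<\alpha$. Under the capped rule (4),*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla\Phi(\bar x_k)\|^2=\mathcal O\Big(\frac{S_K}{K^{1-\alpha}}\Big)=\tilde{\mathcal O}\Big(\frac1{K^{1-\alpha}}+\frac1{K^\beta}\Big).$$

**Remark 4** (Near-optimal convergence). Taking $\beta=1/2$ and $\alpha=1-2/(4+\delta)$ gives complexity $\mathcal O(\epsilon^{-(4+\delta)})$ for any $\delta>0$ and any $\gamma_x,\gamma_y,c$. The proof is unchanged if coordinates are replaced by blocks, and squares by squared block norms. With one block per player, (4) is scalar D-AdaST. For $\alpha>1/2$, the rate of that method in $K$ therefore holds without second-order smoothness.

## 4 Conclusion

We showed that coordinate-wise D-AdaST has a convergence threshold at $\alpha+\beta=1$, that its complexity on the threshold is exponential, and that a cap on the primal stepsizes restores the scalar rate. These are worst-case statements, and we have not run experiments or optimized the dependence on the dimensions and the network.

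Two gaps remain. We have no matching upper bound for the ratio rule when $\alpha\le1/2$ or $\beta\le1/3$. For $n=1$ the threshold is the same, but we only place the critical complexity between $\exp(\Omega(\epsilon^{-2\beta}))$ and $\exp(\mathcal O(\epsilon^{-2}))$.

## A Proof of the main results

We write $\lesssim$ and $\asymp$ for bounds up to deterministic constants, and $\mathbb E_k$ for expectation given the samples drawn before iteration $k$. Define
$$M_k:=\bar m_k,\qquad h_k:=M_{k+1}-M_k=\frac1n\sum_ig_{i,k}\odot g_{i,k},\qquad \tilde h_k:=\sum_{l\le k}\lambda^{k-l}h_l.$$
The following quantities are determined before iteration $k$:
$$\eta_k:=\eta(M_k),\quad B_k:=(M_k^y)^\beta,\quad U_k:=\|M_k^y\|_\infty,\quad G_k:=\mathbb E_k\bar g_k^x,\quad b_k:=\nabla\Phi(\bar x_k)-G_k,$$
$$\Delta_k^x:=\frac1n\sum_i\|x_{i,k}-\bar x_k\|^2,\qquad \Delta_k^y:=\frac1n\sum_i\|y_{i,k}-\bar y_k\|_{B_k}^2.$$

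**Proof Sketch.** For the upper bounds, we first replace the local stepsizes by the predictable ones $\eta_k$, in the spirit of Ward et al. (2020). The error is summable (Lemmas 2 and 3). We then bound the bias $b_k$ (Lemmas 4 and 5). Our potential is a weighted Moreau envelope in $y$ of the gap $\Phi-f$. It combines the gap potential used by Yang et al. (2022b) with the envelope technique of Davis and Drusvyatskiy (2019). For the lower bound, Lemma 6 traps a planar game away from stationarity and bounds its squared dual steps. A linear estimate transfers that bound to the accumulator of $w$.

### A.1 Supporting lemmas

**Lemma 1** (Lin et al., 2020, Lemma 4.3). *Let $f$ have an $L$-Lipschitz gradient and be $\mu$-strongly concave in $y$ on a compact convex set. Then $y^*$ is $(L/\mu)$-Lipschitz, and $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$ is $L(1+L/\mu)$-Lipschitz.*

**Lemma 2.** *For any uniformly bounded gradient sequence, any coordinate (whose index we omit), and any $t>0$,*
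$$|\hat m_{i,k}-M_k|\lesssim\tilde h_k\lesssim1,\qquad \hat m_{i,k}\asymp M_k\asymp M_{k+1}\lesssim k+1,\qquad \sum_{k<K}M_k^{-t}\tilde h_k\lesssim S_K(t).$$

*Proof.* Stacking the nodes gives $\mathbf m_k-M_k\mathbf 1=\sum_{l<k}(W-\mathbf J)^{k-l}\mathbf g_l^2$, and $\|\mathbf g_l^2\|\le nh_l$. This proves the first claim. The second follows because all accumulators are at least $c$. Since $M_k$ is nondecreasing,
$$\sum_{k<K}M_k^{-t}\tilde h_k\le\frac1{1-\lambda}\sum_{l<K}M_l^{-t}h_l\lesssim\int_c^{M_K}m^{-t}\,dm\lesssim S_K(t).\qquad\square$$

### A.2 Key Lemmas

In this subsection Assumptions 1–4 hold, $\alpha>1/2$, and $\eta$ is either (3) or (4).

**Lemma 3** (Descent lemma). *Let $\delta_k:=\|(M_k^x)^{-\alpha}\odot(h_k^x)^{1/2}\|$ and $r_k:=\bar x_{k+1}-\bar x_k+\eta_k\odot\bar g_k^x$. Then $\|\bar x_{k+1}-\bar x_k\|\lesssim\delta_k$, and*
$$\sum_k\big(\delta_k^2+\|r_k\|+\Delta_k^x\big)\lesssim1,\qquad \mathbb E\sum_k\|(M_k^x)^{-\alpha}\odot G_k\|^2\lesssim1.\tag{5}$$
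*Moreover,*
$$\|G_k\|_{\eta_k}^2\le\mathbb E_k\big[\Phi(\bar x_k)-\Phi(\bar x_{k+1})+\mathcal O(\delta_k^2+\|r_k\|)\big]+|\langle b_k,\eta_k\odot G_k\rangle|.\tag{6}$$

*Proof.* Both rules satisfy $\eta(m)\le\gamma_x(m^x)^{-\alpha}$. By Lemma 2, every local primal step has norm $\mathcal O(\delta_k)$, and $\sum_k\delta_k^2\lesssim S_\infty(2\alpha)<\infty$. Mixing gives $(\Delta^x_{k+1})^{1/2}\le\lambda(\Delta^x_k)^{1/2}+\mathcal O(\delta_k)$, so $\sum_k\Delta_k^x\lesssim1$.

Under both rules, $\log\eta(m)$ is a Lipschitz function of $\log m$. Put $\varrho_k:=\sum_j\tilde h_{k,j}/M_{k,j}$, where $j$ runs over all $p+d$ coordinates. Lemma 2 gives, entrywise,
$$|\eta_{i,k}-\eta_k|\lesssim\varrho_k(M_k^x)^{-\alpha},$$
and also $\sum_k\varrho_k^2\lesssim S_\infty(2)$. Hence $\|r_k\|\lesssim\varrho_k\delta_k$, which is summable by Cauchy–Schwarz.

The second bound in (5) follows from $G_k\odot G_k\le\mathbb E_kh_k^x$. Inequality (6) follows from the smoothness of $\Phi$, the bound $\|\nabla\Phi\|\le C$, and $\nabla\Phi(\bar x_k)=G_k+b_k$. $\square$

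**Lemma 4** (One dual step). *Let $Q_k:=\big\langle(M_k^y)^{-\beta}+(M_k^y)^{\beta-1},\,\tilde h_k^y\big\rangle$. On every sample path and for every $z\in\mathcal Y$,*
$$\frac1n\sum_i\|y_{i,k+1}-z\|^2_{B_{k+1}}\le\frac1n\sum_i\|y_{i,k}-z\|^2_{B_k}+2\gamma_y\langle\bar g_k^y,\bar y_k-z\rangle-\frac{1-\lambda^2}4\Delta_k^y+\mathcal O(Q_k).\tag{7}$$

*Proof.* We drop the index $k$ and put $\tilde y_i=y_i+\nu_i\odot g_i^y$. These points are uniformly bounded. The weights $B_{k+1}$ and $(\hat m_i^y)^\beta$ differ from $B$ by $\mathcal O((M^y)^{\beta-1}\odot\tilde h^y)$, so changing between them costs $\mathcal O(Q)$. The projection is nonexpansive in its own norm. The left side of (7) is therefore at most
$$\frac1n\sum_i\|(W\tilde{\mathbf y})_i-z\|_B^2+\mathcal O(Q)\le\frac1n\sum_i\|\tilde y_i-z\|_B^2-\frac{1-\lambda^2}n\sum_i\|\tilde y_i-\bar{\tilde y}\|_B^2+\mathcal O(Q).$$
Since $\|\nu_i\odot g_i^y\|_B^2\lesssim Q$, we have $\frac1n\sum_i\|\tilde y_i-\bar{\tilde y}\|_B^2\ge\Delta^y/2-\mathcal O(Q)$.

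Next, $B\odot\nu_i=\gamma_y(1+\mathcal O(\tilde h^y/M^y))$ entrywise. Expanding the square gives
$$\frac1n\sum_i\|\tilde y_i-z\|_B^2=\frac1n\sum_i\|y_i-z\|_B^2+2\gamma_y\langle\bar g^y,\bar y-z\rangle+\frac{2\gamma_y}n\sum_i\langle g_i^y,y_i-\bar y\rangle+\mathcal O(Q).$$
The last sum is $\mathcal O(\sqrt{Q\Delta^y})$, and Young's inequality completes the proof. $\square$

**Lemma 5** (Bias of the primal gradient). *For every $\tau>\max\{\beta,1/2\}$,*
$$\mathbb E\sum_{k<K}U_k^{-\tau}\|b_k\|^2\lesssim S_K(\tau+\beta)+\mathbb E\sum_{k<K}U_k^{2\beta-\tau}\|\eta_k\odot G_k\|^2.\tag{8}$$

*Proof.* Define the nonnegative function
$$V_k(x):=\min_{z\in\mathcal Y}\Big\{U_k^\beta\big(\Phi(x)-f(x,z)\big)+\frac1{2n}\sum_i\|y_{i,k}-z\|_{B_k}^2\Big\}.$$
Its minimizer $z_k(x)$ maximizes $f(x,z)-\frac12U_k^{-\beta}\|z-\bar y_k\|_{B_k}^2$. Since $B_k\le U_k^\beta$, Lemma 1 applies to this function with $L+1$ in place of $L$. So $z_k$ is $\mathcal O(1)$-Lipschitz, $V_k$ is $\mathcal O(U_k^\beta)$-smooth, and
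$$\nabla V_k(x)=U_k^\beta\big[\nabla_xf(x,y^*(x))-\nabla_xf(x,z_k(x))\big].$$

Write $\hat z=z_k(\bar x_k)$, $y^*=y^*(\bar x_k)$ and $e_k=\|\bar y_k-\hat z\|$. The optimality condition for $\hat z$ is
$$\langle\nabla_yf(\bar x_k,\hat z),z-\hat z\rangle\le U_k^{-\beta}\langle B_k\odot(\hat z-\bar y_k),z-\hat z\rangle\qquad(z\in\mathcal Y).$$
Take $z=y^*$, and use the optimality of $y^*$ and strong concavity. This gives $\mu\|\hat z-y^*\|\le e_k$, so
$$\|\nabla V_k(\bar x_k)\|\lesssim U_k^\beta e_k,\qquad \|b_k\|^2\lesssim e_k^2+\Delta_k^x+\Delta_k^y.\tag{9}$$
Taking $z=\bar y_k$ and using strong concavity gives $\langle\nabla_yf(\bar x_k,\bar y_k),\bar y_k-\hat z\rangle\le-\mu e_k^2$. Hence
$$\mathbb E_k\langle\bar g_k^y,\bar y_k-\hat z\rangle\le-\mu e_k^2+\mathcal O\big(e_k(\Delta_k^x+\Delta_k^y)^{1/2}\big).\tag{10}$$

By smoothness of $V_k$ and (9),
$$\mathbb E_kV_k(\bar x_{k+1})\le V_k(\bar x_k)+U_k^\beta\,\mathcal O\big(e_k\|\eta_k\odot G_k\|+\mathbb E_k[\|r_k\|+\delta_k^2]\big).$$
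Now test the minimum defining $V_{k+1}(\bar x_{k+1})$ at $z_k(\bar x_{k+1})$, which is within $\mathcal O(\delta_k)$ of $\hat z$. The gap $\Phi-f$ is bounded and $U_{k+1}^\beta-U_k^\beta\lesssim Q_k$. So Lemma 4 yields
$$V_{k+1}(\bar x_{k+1})\le V_k(\bar x_{k+1})+\gamma_y\langle\bar g_k^y,\bar y_k-\hat z\rangle+\mathcal O(Q_k+\|\bar g_k^y\|\delta_k).$$
Combining these two bounds with (10) and Young's inequality, we get
$$
\begin{aligned}
\frac{\gamma_y\mu}2e_k^2\le{}&V_k(\bar x_k)-\mathbb E_kV_{k+1}(\bar x_{k+1})+\mathcal O\big(U_k^{2\beta}\|\eta_k\odot G_k\|^2\big)\\
&+\mathcal O\Big(\mathbb E_k\big[Q_k+\Delta_k^y+\Delta_k^x+U_k^\beta(\|r_k\|+\delta_k^2)+\|\bar g_k^y\|\delta_k\big]\Big).
\end{aligned}
$$
Multiply by the predictable nonincreasing weight $U_k^{-\tau}$, sum over $k<K$, and take expectations. The potential terms sum to at most $U_0^{-\tau}V_0(\bar x_0)\lesssim1$. The terms on the second line are bounded as follows.

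- $U_k$ dominates each entry of $M_k^y$. By Lemma 2, $\sum_{k<K}U_k^{-\tau}Q_k\lesssim S_K(\tau+\beta)+S_K(1+\tau-\beta)\lesssim S_K(\tau+\beta)$.
- Taking $z=\bar y_k$ in (7) gives $\Delta^y_{k+1}\le(1-\frac{1-\lambda^2}4)\Delta_k^y+\mathcal O(Q_k)$. So $\sum_{k<K}U_k^{-\tau}\Delta_k^y$ obeys the same bound.
- By Cauchy–Schwarz, $\sum_{k<K}U_k^{-\tau}\|\bar g_k^y\|\delta_k\lesssim S_K(2\tau)^{1/2}\lesssim1$.
- The other terms sum to $\mathcal O(1)$ by (5), since $\tau>\beta$.

The second inequality in (9) now gives (8). $\square$

### A.3 Proof of Theorem 1

We construct problems on which $\|\nabla\Phi(\bar x_k)\|\gtrsim\epsilon$. Rescaling $\epsilon$ by a constant then gives the statement. Throughout, $o(1)$ refers to $\epsilon\to0$ and is uniform in $k$.

**Choice of constants.** For $a\ge0$, $\rho\in\mathbb R^n$ and $D=\operatorname{diag}(\rho)$, let
$$A=\begin{pmatrix}(1+a)W&-WD\\-WD&0\end{pmatrix}.$$

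*Case I: $W+W^T$ has a negative eigenvalue.* Pick $\rho_0$ with $\rho_0^TW\rho_0<0$, and first set $a=0$ and $\rho=t\rho_0$. At $t=0$, the matrix $A$ has the simple eigenvalue $1$, with eigenvector $(\mathbf 1,0)$. Its other eigenvalues lie in the open unit disc. Let $\Lambda$ and $(\mathbf z,\mathbf v)$ be the real continuation of this eigenpair for small $t$. The second block row gives $\mathbf v=-WD\mathbf z/\Lambda$. Multiplying the first block row by $\mathbf 1^T$ gives
$$(\Lambda-1)\mathbf 1^T\mathbf z=\rho^TWD\mathbf z/\Lambda.$$
Thus $(\Lambda-1)/t^2\to\rho_0^TW\rho_0/n<0$. We fix $t>0$, and then $a>0$, so small that $A$ has spectral radius less than one.

*Case II: all other $W$.* We take $\rho=0$ and $a>0$ with $(1+a)\lambda<1$.

In both cases, put $\eta_*=\gamma_xc^{-\alpha}$ and $a_0=a/(6\eta_*)$.

**The problem.** Let $\chi$ be smooth, odd and compactly supported, with $\chi(s)=s$ on $[-6,6]$. Let $\varphi$ be smooth and even, with
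$$\varphi'\ge-\tfrac34\text{ on }[0,5],\qquad \varphi'\le0\text{ on }[0,4],\qquad \varphi'(1)=-\tfrac34,\qquad \varphi'(5)=2.$$
Set $H(s,y)=a_0\big[\chi(s)y+\frac32y^2+\varphi(\chi(s))\big]$. For $|s|\le6$, its partial derivatives are
$$H_s=a_0(y+\varphi'(s)),\qquad H_y=a_0(s+3y).$$
For $x=(u,w,v)$ and $y\in[-1,1]$, define
$$f_i=H(\epsilon u,y)+\sigma_iu+\frac1{\eta_*}\Big[-\frac a2(\chi(w)-y)^2+\rho_i(\chi(w)-y)\chi(v)+\frac12\chi(v)^2\Big].\tag{11}$$
Let $\sigma\ge1$ bound every $|\partial_yf_i|$.

- If $n\ge2$, choose the $\sigma_i$ with $\sum_i\sigma_i=0$ and $|\sigma_i|\ge\sigma+\sup|H_s|$, and use exact gradients.
- If $n=1$, take $\sigma_1=0$, and replace the term $\chi(v)^2/(2\eta_*)$ by the sample term $\sigma\xi v$, where $\xi$ is a fair random sign. Then $f$ does not depend on $v$.

In either case, one fixed primal coordinate always has gradient of magnitude at least $\sigma$ at every node. Hence $\psi\equiv1$.

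We have $\partial_{yy}f_i=-a/(2\eta_*)$. The average $f$ is bounded, and so are the derivatives of the $f_i$ of orders one to three, uniformly in $\epsilon\le1$. This proves part 1.

**The trap.** Let
$$\mathcal T:=\big([-5,5]\times[-1,1]\big)\setminus\big((-1,1)\times(-\tfrac12,\tfrac12)\big).$$
No point of $\mathcal T$ satisfies the stationarity conditions
$$H_s(s,y)=0,\qquad H_y(s,y)(y'-y)\le0\quad\text{for all }y'\in[-1,1].\tag{12}$$
Indeed, if $y=1$, the second condition forces $s\ge-3$, and then $H_s\ge a_0/4$. The case $y=-1$ is symmetric. If $|y|<1$, then $s=-3y$, so $y\varphi'(s)\ge0$. Thus $H_s=0$ forces $y=s=0$.

The next lemma studies the coordinates $(u,y)$ alone, treating the influence of $(w,v)$ as an arbitrary small input.

**Lemma 6.** *The following holds for all small enough $\delta,\epsilon>0$. Run (2)–(3) on $(u,y)$, with $\psi\equiv1$ and*
$$g^u_{i,k}=\sigma_i+\epsilon H_s(\epsilon u_{i,k},y_{i,k}),\qquad g^y_{i,k}=H_y(\epsilon u_{i,k},y_{i,k})+\pi_{i,k},\qquad |\pi_{i,k}|\le\delta.$$
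*Start from a common point with $|u_0|\le1$ and $1-\delta\le y_0\le1$. Put $s_k=\epsilon\bar u_k$ and $F_k=\mathbf y_{k+1}-W\mathbf y_k$. Then $(s_k,\bar y_k)\in\mathcal T$ for all $k$, and for every $K$,*
$$\sum_{k<K}\|F_k\|^2\lesssim(1-y_0)^2+\epsilon^\beta\Big(1+\sum_{k<K}\|\boldsymbol\pi_k\|^2\Big)+\epsilon^qS_K.\tag{13}$$

*Proof.* Derivatives of $H$ written without arguments are evaluated at $(s_k,\bar y_k)$. Let $\mathcal P$ denote clipping to $[-1,1]$, and put
$$\tau_k=\epsilon^2\gamma_x(M_{k+1}^u)^{-\alpha},\qquad \nu_k=\gamma_y(M_k^y)^{-\beta},\qquad \Gamma_k=\|\mathbf y_k-\bar y_k\mathbf 1\|,\qquad k_0=\lceil\epsilon^{-3/2}\rceil.$$

*Step 1: the initial phase.* If $n\ge2$, then $M_k^u\asymp k+1$. By Lemma 2, the local stepsizes of $u$ equal $\gamma_x(M^u_{k+1})^{-\alpha}(1+\mathcal O(1/(k+1)))$. Mixing then gives $|u_{i,k}-\bar u_k|\lesssim(k+1)^{-\alpha}$. Since $\sum_i\sigma_i=0$,
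$$s_{k+1}=s_k-\tau_k(H_s+\zeta_k'),\qquad |\zeta'_k|\lesssim\frac1{\epsilon(k+1)}+\epsilon+\Gamma_k.\tag{14}$$
If $n=1$, this holds with $\zeta'_k=0$. In both cases, $|\epsilon u_{i,k}|\lesssim\epsilon+\epsilon^2k_0=o(1)$ for $k\le k_0$.

For small $\delta$, it follows by induction that $g^y_{i,k}\ge2a_0$ for $k\le k_0$, and that $y_{i,k}=1$ for $1\le k\le k_0$. Thus
$$\sum_{k<k_0}\|F_k\|^2=n(1-y_0)^2,\qquad \Gamma_{k_0}=0,\qquad M^y_{k_0}\gtrsim k_0.$$
From now on $k\ge k_0$, so $\tau_k=o(1)$, $\nu_k=o(1)$ and $\nu_{k-1}/\nu_k=1+o(1)$.

*Step 2: reduction to a planar system.* Let $R_k$ be the distance between the vector of dual iterates before clipping and the vector $(\bar y_k+\nu_kH_y)\mathbf 1$. Put $R_{k_0-1}=0$. Clipping is nonexpansive, so $\Gamma_{k+1}\le R_k$. Mixing and Lemma 2 give
$$R_k\le(\lambda+o(1))R_{k-1}+\mathcal O\big(\nu_k(\|\boldsymbol\pi_k\|+\epsilon k^{-\alpha}+1/M_k^y)\big).\tag{15}$$
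Hence $R_k/\nu_k\lesssim\delta+o(1)$. The average $\bar y_{k+1}$ lies between the smallest and the largest clipped entry. By continuity of $\mathcal P$,
$$\bar y_{k+1}=\mathcal P\big(\bar y_k+\nu_k(H_y+\zeta_k)\big),\qquad |\zeta_k|\le R_k/\nu_k.\tag{16}$$
We take $\delta$ and $\epsilon$ so small that $|\zeta_k|$, $|\zeta'_k|$ and all $|g^y_{i,k}-H_y|$ are at most $a_0/16$.

*Step 3: invariance.* On the sides $y=\pm1/2$ of the inner rectangle, $\pm H_y\ge a_0/2$. On its sides $s=\pm1$, we have $\mp H_s\ge a_0/4$. On $s=\pm5$, we have $\pm H_s\ge a_0$. Near each of these sides, the corresponding coordinate in (14) or (16) therefore moves away from the excluded region. The steps are $o(1)$, so $(s_k,\bar y_k)$ never leaves $\mathcal T$.

*Step 4: the dual accumulator grows linearly.* Call $k$ *bad* if $|s_k+3\bar y_k|\le1/4$, and *good* otherwise. A good step adds at least $(a_0/8)^2$ to $M^y$. At a bad step, $|s_k|\ge1$ and the iterate lies in $\mathcal Q\cup(-\mathcal Q)$, where
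$$\mathcal Q:=\{(s,y)\in\mathcal T:\ s\le0,\ s+3y\ge-\tfrac14\}.$$
By symmetry we consider only $\mathcal Q$. There $y\ge1/4$ and $s\ge-13/4$, so $H_s\ge a_0/4$.

The iterate cannot enter $\mathcal Q$ from a point with $s+3y<-1/4$. Such a point would be within $o(1)$ of $\mathcal Q$, so $s$ would decrease and $y$ would not increase. Every visit to $\mathcal Q$ therefore begins with $s=o(1)$. This includes a visit that begins at time $k_0$.

Put $N_k=\epsilon^2(M_k^u)^{1-\alpha}$ if $n\ge2$, and $N_k=(M_k^u)^{1-\alpha}$ if $n=1$. Then
$$N_{k+1}-N_k\asymp\begin{cases}\tau_k,&n\ge2,\\ \tau_kH_s^2,&n=1,\end{cases}\qquad N_k\lesssim1+\epsilon^qk^{1-\alpha}.\tag{17}$$
During a visit, $N_{k+1}-N_k\asymp\tau_k\asymp s_k-s_{k+1}$. So $N_k\gtrsim1$ by the time $s_k\le-1/2$, and $N_k$ increases by $\mathcal O(1)$ during the rest of the visit. On that part of the visit, all the $\tau_k$ are thus within a constant factor of one value $\tau$.

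It follows that the visit has $\mathcal O(1/\tau)$ bad steps. If it has any, they are preceded by $\Omega(1/\tau)$ good steps with $-1<s_k\le-1/2$. Hence, up to any time, a fixed fraction of the steps are good. This gives
$$M_k^y\gtrsim k,\qquad \nu_k\lesssim k^{-\beta}.\tag{18}$$

*Step 5: the squared dual steps.* Write $\Delta s=s_{k+1}-s_k$, $\Delta y=\bar y_{k+1}-\bar y_k$ and $H_k=H(s_k,\bar y_k)$. By (16), $(\Delta y)^2\le\nu_kH_y\Delta y+R_k|\Delta y|$. By (14) and (17), $|H_s\Delta s|+(\Delta s)^2\lesssim N_{k+1}-N_k$. Taylor's formula then gives
$$H_y\Delta y\le H_{k+1}-H_k+\mathcal O\big(N_{k+1}-N_k+(\Delta y)^2\big).$$
Since $\nu_k=o(1)$, we obtain
$$\tfrac12(\Delta y)^2\le\nu_k(H_{k+1}-H_k)+\mathcal O\big(k^{-\beta}(N_{k+1}-N_k)\big)+R_k^2.$$
We sum the three terms on the right over $k_0\le k<K$.

- $H$ is bounded and $\nu_k$ is nonincreasing. Summation by parts bounds the first sum by $\mathcal O(k_0^{-\beta})$.
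- Summation by parts and (17) bound the second by $\mathcal O(k_0^{-\beta}+\epsilon^qS_K)$.
- By (15) and (18), the third is $\mathcal O\big(k_0^{-\beta}(1+\sum_{k<K}\|\boldsymbol\pi_k\|^2)+\epsilon^2S_K\big)$.

Finally, $\|F_k\|\le\sqrt n|\Delta y|+R_k+R_{k-1}$ and $k_0^{-\beta}\le\epsilon^\beta$. This proves (13). $\square$

*Proof of parts 2 and 3 of Theorem 1.* Let $K$ be finite, and let $\delta$ be small enough for Lemma 6. We consider an auxiliary run of the algorithm on (11), with $\psi\equiv1$ and three changes:

- $\chi(w)$ and $\chi(v)$ are replaced by $w$ and $v$.
- The accumulators of $w$ and $v$ are truncated at $c+\delta$ when stepsizes are computed.
- The contribution of $(w,v)$ to the dual gradient is clipped to $[-\delta,\delta]$.

We will show that none of the changes takes effect up to time $K$.

Let $z_{i,k}=w_{i,k}-y_{i,k}$. In the auxiliary run,
$$\eta_*g_i^w=-az_i+\rho_iv_i,\qquad\text{and for }n\ge2,\quad \eta_*g_i^v=\rho_iz_i+v_i.$$
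Lemma 6 applies, with $\pi_i$ the clipped value of $-g_i^w$.

In Case I, put $Z_k=(\mathbf z_k,\mathbf v_k)$. In Case II, the coordinate $v$ does not affect the others. There we put $Z_k=\mathbf z_k$, replace $A$ by $(1+a)W$, and start from $u_0=v_0=0$ and $y_0=1$. If $n\ge2$, then $v$ stays at zero. The truncated stepsizes are $\eta_*(1+\mathcal O(\delta))$, so in both cases
$$Z_{k+1}=AZ_k+E_k,\qquad \|E_k\|\le\mathcal O(\delta)\|Z_k\|+\|F_k\|,\qquad \|\boldsymbol\pi_k\|\lesssim\|Z_k\|.\tag{19}$$

Let $\mathcal Z=\sum_{k\le K}\|Z_k\|^2$. We claim that
$$\mathcal Z\lesssim r^2+\sum_{k<K}\|E_k\|^2,\tag{20}$$
with a constant independent of $\delta$ and $K$. In Case I, the initial point is any point within distance $r$ of $((0,1,0),1)$, and (20) holds because $\sum_k\|A^k\|<\infty$.

In Case II, we set $r=0$ and choose $w_0$. The recursion has the form $\mathbf z_{k+1}=A_k\mathbf z_k-F_k$, where $A_k$ is nonnegative with row sums in $[1,1+a]$, and $\|F_k\|\le2\sqrt n$. So $\bar z_K$ tends to $\pm\infty$ as $w_0\to\pm\infty$. It is continuous in $w_0$, and we choose $w_0$ with $\bar z_K=0$. Solving $\bar z_{k+1}=(1+a)\bar z_k+\bar E_k$ backward gives
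$$\bar z_k=-\sum_{l=k}^{K-1}(1+a)^{k-l-1}\bar E_l.$$
The disagreement $(\mathbf I-\mathbf J)\mathbf z_k$ starts at zero, and its linear part contracts by the factor $(1+a)\lambda<1$. Both components are therefore bounded by geometric convolutions of $\|E_k\|$. This proves (20).

We now fix $\delta$ so small that the term $\mathcal O(\delta)\|Z_k\|$ from (19) can be absorbed into the left side of (20). Lemma 6 gives
$$\mathcal Z\lesssim r^2+\epsilon^\beta(1+\mathcal Z)+\epsilon^qS_K.$$
If $\epsilon^qS_K\le c_0$, we can thus make $\mathcal Z$ smaller than any prescribed constant by taking $r$, $c_0$ and $\epsilon$ small.

When $\mathcal Z$ is small, the clipping of $\pi_i$ is inactive and $|w_{i,k}|\le2$. The accumulators of $w$ are at most $c+\mathcal O(\mathcal Z)\le c+\delta$. The same bounds hold for $v$ when $n\ge2$. Hence the auxiliary run agrees with the true run up to time $K$, apart from the coordinate $v$ when $n=1$.

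It remains to bound $\nabla\Phi$. As a function of $(s,w,v)$ with $s=\epsilon u$, the maximizer $y^*$ is continuous and independent of $\epsilon$. Near $\mathcal T\times\{0\}$, Lemma 1 gives
$$\epsilon^{-1}\partial_u\Phi=H_s(s,y^*),\qquad \eta_*\partial_w\Phi=-a(w-y^*)+\bar\rho v.$$
Suppose both vanish at a point with $(s,w)\in\mathcal T$ and $v=0$. Then $y^*=w$, and $\partial_yf=H_y$ at $y^*$. So $(s,w)$ satisfies (12), which is impossible.

By compactness, $\|\nabla\Phi\|\gtrsim\epsilon$ on a fixed neighborhood of $\mathcal T\times\{0\}$. The point $(s_k,\bar w_k,\bar v_k)$ is within $\mathcal O(\sqrt{\mathcal Z})$ of $\mathcal T\times\{0\}$. Here we may replace $v$ by $0$ when $n=1$, because $\Phi$ does not depend on it. This proves parts 2 and 3 for finite $K$.

Now let $K=\infty$. In Case I, the same initial points work for every finite horizon. In Case II, the values of $w_0$ chosen for the finite horizons are bounded. Each iterate depends continuously on $w_0$, so any limit point of these values works. $\square$

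### A.4 Proof of Theorems 2 and 3 and Corollary 1

*Proof of Theorem 2.* Apply Lemma 5 with $\tau=2\beta$. Its right side is $\mathcal O(1)$, by (5) and $3\beta>1$. Since $U_k\lesssim k+1$,
$$\mathbb E\sum_k(k+1)^{-2\beta}\|b_k\|^2\lesssim1.\tag{21}$$
As $\alpha>\beta$, it suffices to bound $\mathbb E\sum_k(k+1)^{-\alpha-\beta}\|G_k\|^2$.

Define the predictable weights
$$\omega_k:=\frac{(k+1)^{-\beta}}{\max\{\psi(M_k),(k+1)^{-1/3}\}}\le(k+1)^{1/3-\beta}\le1.$$
The sequence $\ell_k=\log\big((k+1)|M_k^x||M_k^y|\big)$ is nondecreasing and is $\mathcal O(\log(k+2))$. We have $|\log\omega_{k+1}-\log\omega_k|\lesssim\ell_{k+1}-\ell_k$, and so
$$|\omega_{k+1}-\omega_k|\lesssim(k+1)^{1/3-\beta}(\ell_{k+1}-\ell_k).$$
Summing over dyadic blocks shows that $\omega$ has total variation $\mathcal O(1)$ on every sample path. By Assumption 2 and summation by parts, $\sum_{k<K}\omega_k(\Phi(\bar x_k)-\Phi(\bar x_{k+1}))\lesssim1$ for every $K$.

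Also $\omega_k\eta_k\le\gamma_x(k+1)^{-\beta}(M_k^x)^{-\alpha}$. Cauchy–Schwarz, (5) and (21) therefore give $\mathbb E\sum_k\omega_k|\langle b_k,\eta_k\odot G_k\rangle|\lesssim1$. Multiplying (6) by $\omega_k$ and summing, we obtain
$$\mathbb E\sum_k\omega_k\|G_k\|_{\eta_k}^2\lesssim1.\tag{22}$$

Let $\mathcal E_k$ be the predictable event $\{\psi(M_k)<(k+1)^{-1/3}\}$. Outside $\mathcal E_k$, every entry of $\omega_k\eta_k$ is $\gtrsim(k+1)^{-\alpha-\beta}$, so (22) bounds these terms. On $\mathcal E_k$, the condition $\theta\le2$ gives $\|M_k^x\|_1\lesssim(k+1)^{5/6}$. Hence
$$\mathbb E\sum_{k<K}\mathbb I_{\mathcal E_k}\|G_k\|^2\le\mathbb E\sum_{k<K}\mathbb I_{\mathcal E_k}\big(\|M_{k+1}^x\|_1-\|M_k^x\|_1\big)\lesssim K^{5/6}.$$
Since $\alpha+\beta>5/6$, a dyadic summation bounds the remaining terms. The last assertion of the theorem follows from Kronecker's lemma. $\square$

*Proof of Corollary 1.* By Theorem 2, $\min_{k<K}\mathbb E\|\nabla\Phi(\bar x_k)\|^2\lesssim1/S_K$, uniformly over the class and the initial point. By Theorem 1, $K(\epsilon)>K$ whenever $S_K\le c_0\epsilon^{-2}$. In the three cases, $S_K$ has order $K^{1-\alpha-\beta}$, $\log K$ and $1$, respectively. $\square$

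*Proof of Theorem 3.* Put
$$X=\mathbb E\sum_{k<K}\|G_k\|_{\eta_k}^2,\qquad Y=\mathbb E\sum_{k<K}U_k^{-\alpha}\|b_k\|^2.$$
Under (4), every entry of $\eta_k$ is at most $\gamma_xU_k^{-\alpha}$. So
$$|\langle b_k,\eta_k\odot G_k\rangle|\le\tfrac12\|G_k\|_{\eta_k}^2+\tfrac12\gamma_xU_k^{-\alpha}\|b_k\|^2,$$
and summing (6) gives $X\lesssim1+Y$.

Apply Lemma 5 with $\tau=\alpha$, and fix a threshold $T$. If $U_k\ge T$, then
$$U_k^{2\beta-\alpha}\|\eta_k\odot G_k\|^2\le\gamma_xT^{2\beta-2\alpha}\|G_k\|_{\eta_k}^2.$$
By (5), the terms with $U_k<T$ contribute at most a constant $C_T$. Thus
$$Y\lesssim S_K+C_T+T^{2\beta-2\alpha}X,$$
with a hidden constant independent of $T$. Since $\beta<\alpha$, a large enough $T$ gives $X+Y\lesssim S_K$.

For $k<K$, both $U_k^{-\alpha}$ and the entries of $\eta_k$ are $\gtrsim K^{-\alpha}$. Therefore $\sum_{k<K}\mathbb E\|\nabla\Phi(\bar x_k)\|^2\lesssim K^\alpha S_K$, which is the claim. $\square$
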